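# A Computer-Free Proof of the Feige–Goemans Guarantees for MAX 2SAT and MAX DICUT

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige and Goemans showed that semidefinite programming approximates MAX 2SAT within 0.931 and MAX DICUT within 0.859. Their analysis uses a computer to minimize a function of three variables. We give a short proof that can be checked by hand, with the same relaxation and a different rounding scheme. The scheme tilts the vector representing **true** into a new dimension and then applies Gaussian threshold rounding. A single inequality yields expected ratios of 0.932 for MAX 2SAT and 0.864 for MAX DICUT. The second ratio holds for every sum of nonnegative terms in at most two Boolean variables each. The algorithm can be derandomized with an arbitrarily small constant loss.

## 1 Introduction

The problems studied here ask for an assignment to Boolean variables $x_1,\ldots,x_n$ that maximizes a sum of nonnegative terms, each depending on at most two variables. Two cases are of particular interest.

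1. **MAX DICUT:** Each arc $(i,j)$ of a weighted digraph contributes its weight when $x_i\wedge\bar x_j$ holds.
2. **MAX 2SAT:** Each clause, consisting of one or two literals, contributes its weight when it is satisfied.

Goemans and Williamson [10] obtained ratios of 0.796 and 0.878 for these problems. Feige and Goemans [7] raised them to 0.859 and 0.931, by using the stronger relaxation of Feige and Lovász [8] and rotating the vectors before rounding. They evaluated their schemes numerically, on a discretization of the possible triples of vectors.

Better ratios have been found since. Matuura and Matsui [13, 14] reached 0.863 and 0.935, and Lewin, Livnat and Zwick [11] reached 0.874 and 0.940, again by numerical methods. Rigorous proofs by interval arithmetic were given by Sjögren [18] and by Brakensiek, Huang and Zwick [5] for MAX 2SAT, and by Brakensiek, Huang, Potechin and Zwick [4] for MAX DICUT. We know of no earlier proof that reaches either guarantee of [7] without a computer.

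In this paper we give such a proof. Let $Z$ be the value of the relaxation used in [7], which is an upper bound on the optimum.

**Theorem 1.** *For every fixed $\epsilon>0$, a deterministic polynomial time algorithm finds an assignment of value at least*

- *$(0.932-\epsilon)Z$ for MAX 2SAT, with nonnegative weights and with unit clauses allowed;*
- *$(0.864-\epsilon)Z$ for any sum of nonnegative terms in at most two Boolean variables each, and in particular for MAX DICUT.*

Taking $\epsilon=0.001$ gives both guarantees of [7]. The proof replaces the search over triples of vectors by a monotonicity argument, which ends in an inequality for a concave function of one angle. The only numerical work beyond simple arithmetic is one value of the normal distribution function and one value of the sine.

The rounding scheme is assembled from known ideas. Gaussian threshold rounding was introduced for these problems in [11], and we use the bias-preserving thresholds of Raghavendra and Tan [17]. Shrinking all biases by a common factor appears in Austrin [2], where the factor also equals the target ratio, and in Austrin, Benabbas and Georgiou [3]. Those papers shrink the biases by changing the thresholds alone. We do it by applying an outward rotation, in the sense of Zwick [19], to a single vector.

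The monotonicity argument also has precedents. Two vectors of equal bias are compared with hyperplane rounding in [17, Appendix A], and a symmetrization valid near the worst configurations is proved analytically in [5, Section 3]. Our contribution is to show that, after the rotation, a short symmetrization covers all positive correlations and leaves an elementary estimate.

## 2 Formulation

The relaxation has a unit vector $v_0$, standing for **true**, and a unit vector $v_i$ for each variable. A literal $p$ has vector $v_p=v_i$ if $p=x_i$, and $v_p=-v_i$ if $p=\bar x_i$. Conjunctions and clauses receive the values

$$\operatorname{val}(p\wedge q)=\frac{1+v_0\cdot v_p+v_0\cdot v_q+v_p\cdot v_q}{4},\qquad
\operatorname{val}(p\vee q)=\frac{3+v_0\cdot v_p+v_0\cdot v_q-v_p\cdot v_q}{4}.$$

We allow $p=q$, which covers single literals. An arbitrary nonnegative term is written as a nonnegative combination of conjunctions, one for each row of its truth table.

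The relaxation maximizes the weighted sum of the values, subject to $\operatorname{val}(p\wedge q)\ge0$ for all literals $p,q$. For our two problems these are the semidefinite programs $(DI_3)$ and $(SAT_3)$ of [7]. Every assignment gives a feasible solution of the same value, with $v_i=\pm v_0$. The constraints imply that $\operatorname{val}(p\vee q)=1-\operatorname{val}(\bar p\wedge\bar q)\le1$. Applied to $p\wedge\bar q$ and $\bar p\wedge q$, they also give

$$|v_0\cdot v_p-v_0\cdot v_q|\le 1-v_p\cdot v_q. \tag{1}$$

## 3 The algorithm

Throughout the paper, let

$$\beta=0.864,\qquad h(s)=\sqrt{2/\pi}\;e^{-s^2/2},\qquad H(s)=\int_0^s h .$$

The function $H$ is odd, increasing, and concave on $[0,\infty)$. If $G$ is standard normal, then $\mathbf E\operatorname{sgn}(s-G)=H(s)$.

A feasible solution is rounded as follows.

1. Take a unit vector $v_\perp$ orthogonal to $v_0,\ldots,v_n$, and let $w=\beta v_0+\sqrt{1-\beta^2}\,v_\perp$.
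2. Write $v_i=a_iw+\sqrt{1-a_i^2}\,u_i$, where $a_i=w\cdot v_i=\beta\,v_0\cdot v_i$ and $u_i$ is a unit vector orthogonal to $w$.
3. Draw a standard Gaussian vector $g$, and set $x_i$ to **true** if and only if $g\cdot u_i\le H^{-1}(a_i)$.

Step 1 shrinks the biases and leaves every $v_i\cdot v_j$ unchanged. This creates slack in (1), and it keeps the thresholds bounded. The analysis uses both effects.

**Proposition 2.** *For every feasible solution and all literals $p,q$,*

$$\Pr[p\wedge q]\ge0.864\operatorname{val}(p\wedge q),\qquad \Pr[p\vee q]\ge0.932\operatorname{val}(p\vee q).$$

Both bounds come from one inequality. Let $G,G'$ be jointly Gaussian standard normal variables with correlation $\rho$. For $a,b\in(-1,1)$, put $s=H^{-1}(a)$, $t=H^{-1}(b)$, and

$$K(a,b,\rho)=\mathbf E\,[\operatorname{sgn}(s-G)\operatorname{sgn}(t-G')],\qquad \sigma=\sqrt{(1-a^2)(1-b^2)}.$$

**Lemma 3.** *Let $|a|,|b|\le\beta$, $|\rho|\le1$, and $c=ab+\rho\sigma$. If $|a-b|\le\beta(1-c)$, then*

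$$1+K(a,b,\rho)\ge\beta(1+c).$$

We prove the lemma in Section 4.

*Proof of Proposition 2.* Let $X_p$ be $1$ if the literal $p$ is true and $-1$ otherwise. Define $a_p$ and $u_p$ from $v_p$ as in Step 2. Negating $p$ negates both, so almost surely $X_p=\operatorname{sgn}(H^{-1}(a_p)-g\cdot u_p)$ for every literal.

Apply Lemma 3 with $a=a_p$, $b=a_q$ and $\rho=u_p\cdot u_q$. Then $c=v_p\cdot v_q$, and the hypothesis on $|a-b|$ is (1). Doing the same for $p$ and $\bar q$, we obtain

$$\mathbf E X_p=\beta\,v_0\cdot v_p,\qquad 1\pm\mathbf E X_pX_q\ge\beta(1\pm v_p\cdot v_q).$$

It follows that

$$\Pr[p\wedge q]=\frac{\mathbf EX_p+\mathbf EX_q+(1+\mathbf EX_pX_q)}4\ge\beta\operatorname{val}(p\wedge q),$$

$$\Pr[p\vee q]=\frac{2+\mathbf EX_p+\mathbf EX_q+(1-\mathbf EX_pX_q)}4\ge\beta\operatorname{val}(p\vee q)+\frac{1-\beta}2 .$$

Since $\operatorname{val}(p\vee q)\le1$, the last expression is at least $\frac{1+\beta}2\operatorname{val}(p\vee q)=0.932\operatorname{val}(p\vee q)$. ∎

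Summing over the terms gives expected ratios of 0.864 and 0.932. The randomness is removed in Section 5.

## 4 The Gaussian inequality

After recalling some classical facts, we reduce Lemma 3 to the case $b=-a$ and then treat that case directly.

### 4.1 Classical facts

Gebelein's inequality [9] states that the correlation between a square-integrable function of $G$ and one of $G'$ is at most $|\rho|$ in absolute value. (Expand both in Hermite polynomials and apply Cauchy–Schwarz.) Together with the usual formula for hyperplane rounding [10], it gives

$$|K(a,b,\rho)-ab|\le|\rho|\sigma,\qquad K(0,0,\cos\theta)=1-\frac{2\theta}\pi\quad(0\le\theta\le\pi). \tag{2}$$

For $|\rho|<1$, put $r=\sqrt{1-\rho^2}$, $\xi=(t-\rho s)/r$ and $\eta=(s-\rho t)/r$. Then

$$\frac{\partial K}{\partial a}=H(\xi),\qquad \frac{\partial K}{\partial b}=H(\eta),\qquad \frac{\partial K}{\partial\rho}=\frac{\sqrt{h(s)h(t)h(\xi)h(\eta)}}{r}. \tag{3}$$

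The first two formulas follow by conditioning on $G=s$ and on $G'=t$. For the third, Plackett's identity [15] says that the $\rho$-derivative of $\Pr[G\le s,\,G'\le t]$ is the joint density at $(s,t)$. Thus $\partial K/\partial\rho$ is four times this density. It equals both $h(s)h(\xi)/r$ and $h(t)h(\eta)/r$, and hence equals their geometric mean.

Finally, we need the bound

$$h(0)h(s)\le1-H(s)^2\qquad\text{whenever } |H(s)|\le\beta. \tag{4}$$

Pólya's inequality [16] states that $H(s)^2\le1-e^{-2s^2/\pi}$. It holds because a centered square has no more Gaussian measure than the centered disc of equal area. Since $H(3/2)=0.866\ldots>\beta$, we have $s^2\le9/4$ in (4). Using $2/\pi<0.64$, we get

$$1-H(s)^2\ge e^{-0.14s^2}e^{-s^2/2}\ge\left(1-0.14\cdot\tfrac94\right)e^{-s^2/2}\ge\tfrac2\pi e^{-s^2/2}=h(0)h(s).$$

### 4.2 Reduction to opposite biases

Assume the hypotheses of Lemma 3, and note that $|c|\le1$ by Cauchy–Schwarz. If $\rho\le0$, then (2) gives $K\ge ab+\rho\sigma=c$, which suffices. If $c=1$, then $a=b$ and $\rho=1$, so $K=1$. We may therefore assume that $\rho>0$ and $c<1$.

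Exchanging $a$ and $b$, or negating both, changes nothing. So we may write

$$a=m+\delta,\qquad b=m-\delta,\qquad m,\delta\ge0 .$$

Hold $c$ and $\delta$ fixed and decrease $m$ to $0$, letting $\rho=(c-ab)/\sigma$ vary with $m$. The hypotheses on $|a|$, $|b|$ and $|a-b|$ continue to hold. The numerator $c-ab=c+\delta^2-m^2$ increases, so $\rho$ stays positive. Since $0\le a-b<1-c$, we also have

$$\rho\sigma=c-ab<(1-a)(1+b)\le\sigma, \tag{5}$$

so $\rho$ stays below $1$.

We claim that $K$ does not increase during this motion. That is, $K'\ge0$, where a prime denotes $d/dm$.

We first bound $\rho'$. From $(ab)'=a+b\ge0$ and $\sigma^2=(1-ab)^2-4\delta^2$, we get

$$\sigma'=-(a+b)\,\frac{1-ab}{\sigma}\le-(a+b).$$

Differentiating $c=ab+\rho\sigma$ now gives

$$\sigma\rho'=-(a+b)-\rho\sigma'\ge-(1-\rho)(a+b). \tag{6}$$

Next, $a+b\ge0$ implies $s+t\ge0$, so $\xi+\eta=(1-\rho)(s+t)/r\ge0$. Since $\log h$ is concave, its average over an interval is at least the average of its values at the endpoints. Jensen's inequality then yields

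$$H(\xi)+H(\eta)=\int_{-\eta}^{\xi}h\;\ge\;(\xi+\eta)\sqrt{h(\xi)h(\eta)}. \tag{7}$$

Combining (3), (6) and (7), we find that

$$K'=H(\xi)+H(\eta)+\rho'\,\frac{\partial K}{\partial\rho}\;\ge\;\frac{(1-\rho)\sqrt{h(\xi)h(\eta)}}{r}\left[s+t-(a+b)\frac{\sqrt{h(s)h(t)}}{\sigma}\right].$$

The bracket is nonnegative, because $a+b=\int_{-t}^sh\le h(0)(s+t)$, while $h(0)\sqrt{h(s)h(t)}\le\sigma$ by (4). This proves the claim. As $c$ has not changed, it remains to prove the lemma for $m=0$.

### 4.3 Opposite biases

We now have $a=\delta$, $b=-\delta$, and $\rho=\cos\theta$ with $0<\theta<\pi/2$. Put

$$\lambda=\sqrt{\frac{1+\rho}{1-\rho}}\ge1,\qquad z=\lambda\delta .$$

Inequality (5) reads $\rho(1-\delta^2)<(1-\delta)^2$, or $\delta<\lambda^{-2}$. Hence $0\le z\le1$. Moreover,

$$1-c=1+\delta^2-\rho(1-\delta^2)=(1-\cos\theta)(1+z^2). \tag{8}$$

To estimate $K$, keep $\rho$ fixed and let the biases be $\tau=H(s)$ and $-\tau$, for $0\le\tau\le\delta$. Then $\eta=-\xi=\lambda s$. By (3) and the concavity of $H$,

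$$\frac{d}{d\tau}K(\tau,-\tau,\rho)=-2H(\lambda s)\ge-2\lambda H(s)=-2\lambda\tau .$$

Integrating from $0$ to $\delta$, and using (2) and the hypothesis $2\delta\le\beta(1-c)$, we obtain

$$K(\delta,-\delta,\rho)\ge1-\frac{2\theta}\pi-\lambda\delta^2\ge1-\frac{2\theta}\pi-\frac{\beta z}2(1-c).$$

By (8), this gives

$$1+K-\beta(1+c)\ge2-2\beta-\frac{2\theta}\pi+\beta(1-\cos\theta)(1+z^2)\left(1-\frac z2\right).$$

On $[0,1]$ we have $z(1-z)^2\le4/27$, and therefore

$$(1+z^2)\left(1-\frac z2\right)=1-\frac{z(1-z)^2}2\ge\frac{25}{27}.$$

Since $\frac{25}{27}\beta=0.8$, we arrive at

$$1+K-\beta(1+c)\ge2\left(0.536-\frac\theta\pi-0.4\cos\theta\right).$$

The function $\theta/\pi+0.4\cos\theta$ is concave on $[0,\pi/2]$ and is largest where $\sin\theta=5/(2\pi)=0.7957\ldots$. At that point $\cos\theta<0.606$, and $\theta<0.921$ because $\sin0.921>0.796$. Its maximum is thus less than $0.2932+0.2424<0.536$. This proves Lemma 3. ∎

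## 5 Derandomization

Derandomization of semidefinite rounding is well understood [12], and the use of bounded independence for this purpose appears in [6]. We include a short argument to complete the proof of Theorem 1.

Let $W$ be the total weight of the clauses or conjunctions, after discarding conjunctions of the form $p\wedge\bar p$. A uniformly random assignment shows that $Z\ge W/4$. We can therefore afford a total additive error of $\epsilon W/4$.

Fix an integer $k$, and let $N$ be the dimension of the vectors. Take $kN$ unbiased signs that are $k$-wise independent, and divide them into $N$ groups of $k$. Let the coordinates of $\tilde g$ be the group sums divided by $\sqrt k$. Such signs have an explicit sample space of size $(kN)^{O(k)}$ [1].

We claim that the joint distribution function of $(\tilde g\cdot u,\tilde g\cdot u')$ differs from that of $(g\cdot u,g\cdot u')$ by $o(1)$ as $k\to\infty$. The bound is uniform in the arguments, in $N$, and in the unit vectors $u,u'$.

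Suppose not, and take a sequence of counterexamples along which $k\to\infty$ and $u\cdot u'\to\rho$. The joint moments of order at most $k$ are the same as for fully independent signs. Every sign has coefficients of absolute value at most $k^{-1/2}$. By the central limit theorem and Khintchine's inequality, each joint moment tends to that of a standard Gaussian pair with correlation $\rho$. By the method of moments, $(\tilde g\cdot u,\tilde g\cdot u')$ converges in distribution to this pair, and so does $(g\cdot u,g\cdot u')$. The limiting distribution function is continuous, even for $\rho=\pm1$, so both sequences of distribution functions converge uniformly. This is a contradiction.

For a small constant $\gamma>0$, compute in polynomial time a feasible solution of value at least $Z-\gamma W$. Run Step 3 with every $\tilde g$ in the sample space, and output the best assignment. By the claim, replacing $g$ with $\tilde g$ changes each probability in Proposition 2 by $o(1)$. Evaluating $\tilde g\cdot u_i-H^{-1}(a_i)$ only to within $\gamma$ changes $x_i$ with probability at most $\gamma+o(1)$, again by the claim. The total error is $(O(\gamma)+o(1))W$, which is below $\epsilon W/4$ for suitable constants $\gamma$ and $k$. Theorem 1 follows. ∎

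## 6 Discussion

The rounding scheme does not depend on the objective function. When clauses and conjunctions occur together, each type keeps its own expected ratio from Proposition 2. Table 1 compares these ratios with earlier ones. Our proof establishes the guarantees of [7], but it does not analyze the particular rotations used there, and it does not reach the best known ratios.

| Source | DICUT | 2SAT | Analysis |
|---|---|---|---|
| Feige and Goemans [7] | 0.859 | 0.931 | numerical |
| Matuura and Matsui [13, 14] | 0.863 | 0.935 | numerical |
| Lewin, Livnat and Zwick [11] | 0.874 | 0.940 | numerical |
| Brakensiek et al. [4, 5] | 0.87446 | 0.94016 | interval arithmetic |
| This paper | 0.864 | 0.932 | by hand |

Table 1: Expected approximation ratios and how they were established.

Two questions suggest themselves.

1. Can the ratio 0.94016 for MAX 2SAT be proved by hand? The scheme that attains it does not tilt $v_0$. Vectors close to $\pm v_0$ would then need a substitute for (4).
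2. Can the motion of Section 4.2 replace the computer-assisted parts of the analyses of MAX BISECTION in [3, 17]?
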